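# Length-Free Spectral Parsing with Projective Latent Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many examples of a tag sequence are needed to reach bracket F₁ at least 1 − ε in the conditional latent tree model of Parikh, Cohen and Xing (2014). If at most κ brackets meet at any word boundary and the edges have spectral length at most g, the answer is (κ/ε)^α, where α = max(0, 4g/ln 2 − 2). It does not depend on the length of the sentence, and a cubic-time parser attains it. Earlier guarantees for latent trees, including those for partial recovery, grow at least logarithmically with the number of leaves. We avoid this growth by using projectivity statistically. The matching lower bound shows that the remaining obstacle is attachment ambiguity.

## 1 Introduction

Parikh et al. (2014) treat unsupervised parsing as the recovery of a projective latent tree from word covariances. Projectivity serves a computational purpose in their work, since it makes the search over trees tractable. Their theorem concerns exact recovery, while their experiments report bracket F₁. This leaves a basic question open. How many examples does a good F₁ score require, and must that number grow with the sentence length ℓ?

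Existing results suggest that it must. The bound of Parikh et al. depends on the weakest covariance between two words, which decays exponentially in the diameter of the tree. Methods from phylogenetics need polynomially many samples (Erdős et al., 1999). They need O(log ℓ) in symmetric models with edges shorter than the Kesten–Stigum length (ln 2)/2 (Mossel, 2004; Daskalakis et al., 2011a; Mihaescu et al., 2013; Roch and Sly, 2017). Closest to our question, Mossel (2007) recovers all but εℓ edges, as a forest, from ε^(−O(1)) log ℓ samples (see also Daskalakis et al., 2011b). None of these phylogenetic methods is given the order of the leaves. A known order has been used to read a tree from few entries of its metric (Makarenkov and Leclerc, 1997).

In this paper, we show that word order removes the dependence on ℓ. For every projective tree, Õ(ε^(−α)) examples suffice to confine all errors to an ε fraction of the word boundaries. If at most κ brackets share a boundary, Õ((κ/ε)^α) examples therefore give F₁ ≥ 1 − ε. We prove that this exponent is optimal in both κ and ε, and that no length-free bound is possible without word order.

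With so few examples, a constant fraction of the estimated covariances can be badly wrong, so the usual union bound over word pairs is unavailable. Our main observation is that wrong estimates are rare along *every* noncrossing matching of the words, even one chosen after seeing the data.

Several ingredients come from earlier work. Estimating latent states in order to look deeper into a tree is due to Mossel (2004). Linear estimators weighted by flows appear in Evans et al. (2000) and Roch (2010). Our tree partition follows Frederickson (1997), and our count of matchings adapts the classical first-moment bound for increasing subsequences (Hammersley, 1972).

## 2 Learning Setting and Model

### 2.1 Learning Setting

Fix a tag sequence of length ℓ ≥ 4. We observe N independent examples (w₁, …, w_ℓ), with wᵢ ∈ ℝᵖ. The words are the leaves of an unknown undirected projective tree u whose latent nodes have degree three.

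Place the words on a circle, and let *gap* a lie between w_a and w_{a+1}. A *span* is a pair of nonadjacent gaps. Each of the ℓ − 3 internal edges of u cuts the circle at a span, which we call a *bracket*. The set B(u) of brackets triangulates the polygon of gaps, and every triangulation arises from a tree.

The *path of gap a* is the tree path from w_a to w_{a+1}. A span is a bracket exactly when the paths of its two gaps share an edge. Each edge lies on two gap paths, and each node on at most three.

We score undirected trees, since the direction mapping of Parikh et al. affects only brackets at the gap between w_ℓ and w₁. We use three quantities:

- F₁(û, u) = |B(û) ∩ B(u)|/(ℓ − 3).
- The *gap distance* ρ(û, u) is the least number of gaps that meet every span in B(û) △ B(u).
- The *pile-up* of u is the largest number of brackets at one gap.

### 2.2 Intuition

There are 2^(Θ(ℓ log ℓ)) trees on ℓ leaves, but fewer than 4^ℓ projective ones. A constant number of examples could therefore carry enough information to parse most of a sentence.

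This count does not settle the matter. Consider a right-branching phrase of k words followed by a modifier, such as a prepositional phrase. High and low attachment differ in the position of one edge, so the data barely distinguish them. Yet they disagree on about k brackets. All of those brackets end at the two gaps beside the modifier, which suggests that ρ can always be made small, while F₁ also depends on the pile-up.

### 2.3 The Latent Tree Model

The variables are Markov along u, directed away from some latent node. Latent states lie in ℝᵐ with m ≤ p. We retain the assumption of Parikh et al.

**Assumption 1.** The conditional mean of each non-root variable is a rank-m linear function of its parent. Each latent state has a nonsingular second moment.

For finite-dimensional spaces Y, Y′ of random variables, let c₁ ≥ c₂ ≥ … be their uncentered canonical correlations, and put

$$d(Y,Y')=-\sum_{k=1}^m\log c_k .$$

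We identify a node with the linear span of its coordinates. On nodes, d is then the spectral metric of Anandkumar et al. (2011) and Parikh et al., applied to whitened variables.

**Assumption 2.** There are known constants f, g, K, β > 0 such that:

- (a) every edge has d-length in [f, g];
- (b) every linear function X of the words has sub-Gaussian norm at most K‖X‖₂;
- (c) every non-root node v has a probability measure ν_v with P(v ∈ · | parent) ≥ βν_v.

Conditions (b) and (c) hold for one-hot encodings of discrete models whose probability tables have entries at least β (Supplement A). Throughout, constants may depend on f, g, K, β, m and p, but never on ℓ or u. We write

$$\lambda=\max(1,e^{2g}/2),\qquad \alpha=2\log_2\lambda=\max(0,\,4g/\ln 2-2).$$

## 3 A Length-Free Spectral Learning Algorithm

We run a local learner on many small windows (§3.2) and use noncrossing matchings to decide which runs to trust (§3.3). All parameters are set by one integer h ≥ 1:

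$$S=2^h,\qquad \tau=\frac{\min(f,1)}{100h},\qquad A=6g+\tfrac12\log\big(3(h+2)\lambda^{h+1}\big),$$

$$D=2A+26g,\qquad \eta=\frac{\tau e^{-D}}{4m}.$$

### 3.1 Additive Distances between Spaces

A *branch* at v is a component of u − v. A *probe* for a branch is a space of linear functions of its words, of dimension at most p. The *arm* of a probe Y is d(Y, v).

**Lemma 1.** *Let v be latent, and let Y, Y′ be spaces of linear functions of the variables in disjoint sets of branches at v.*

*(i) d(Y, Y′) = d(Y, v) + d(v, Y′).*

*(ii) Put R(Y) = exp(2d(Y, v)) − 1. If R(Y) and R(Y′) are finite, then for every γ ∈ [0, 1],*

$$R(Y+Y')\le\gamma^2R(Y)+(1-\gamma)^2R(Y').$$

All proofs are in the supplement. Call a batch of examples *accurate* on a space if |Ê[XX′] − E[XX′]| ≤ η‖X‖₂‖X′‖₂ for all X, X′ in that space. Let d̂ be the empirical version of d, truncated at D. Accuracy implies, for all subspaces Y, Y′ simultaneously,

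$$|\hat d(Y,Y')-\min(d(Y,Y'),D)|\le\tau. \tag{1}$$

### 3.2 Learning inside a Window

Given a set U of words, the local learner maintains *records*, and a node with a record is *marked*. The record of a latent node holds, for each of its three branches, a probe Yᵢ, an arm estimate âᵢ ≤ A, and a marked node in that branch called its *witness*. Initially only the words of U are marked. A word uses its own linear span as all three probes, with âᵢ = 0.

The learner performs (h + 1)(h + 2) rounds of three steps.

**1. Measure** (fresh batch). For each pair of records compute

$$\tilde d(v,v')=\operatorname{median}_i\ \operatorname{median}_j\ \big[\hat d(Y_i,Y'_j)-\hat a_i-\hat a'_j\big].$$

Records with d̃ < f/2 are duplicates, and only an oldest one is kept. Distinct nodes are *close* if d̃ ≤ 11g. Declare v to be *between* x and y if d̃(x, v) + d̃(v, y) − d̃(x, y) < f. A node y close to a latent v is assigned to the branch at v whose witness x does not have v between x and y.

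**2. Export** (same batch). For a latent record and {i, j, k} = {1, 2, 3}, the *export toward branch k* is spanned by the top m empirical canonical variables of Yᵢ + Yⱼ against Y_k. A word exports its own linear span.

**3. Update** (fresh batch). Arms of three probes at a node are estimated by â₁ = ½[d̂(Y₁, Y₂) + d̂(Y₁, Y₃) − d̂(Y₂, Y₃)], and symmetrically.

- *Create.* For each three pairwise close nodes, none between the other two, form a record for the node where their connecting paths meet. Their exports toward it are the probes, and the three nodes are the witnesses. Keep the record if all three arm estimates are at most A.
- *Refresh.* For each marked latent v and each x close to it, offer the export of x toward v as a probe for the branch containing x. Estimate its arm using the other two current probes of v. In each branch, keep the probe, old or offered, with the least estimate.

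The learner then measures once more. A *chain* is a sequence of marked nodes in which consecutive nodes are close and each interior node is between its neighbors. The learner *certifies* a span {a, b} if some chain from w_a to w_{a+1} and some chain from w_b to w_{b+1} share an unordered consecutive pair. This is a reachability computation on pairs of records. If an instruction is undefined, or more than 2|U| records survive Step 1, the run stops and certifies nothing.

A run is *faulty* if some batch is inaccurate on the sum of two or three probes that it is used to compare.

**Lemma 2.** *In a run that is not faulty:*

*(i) Every certified span is a bracket.*

*(ii) A bracket is certified whenever all nodes on the paths of its gaps are marked.*

*(iii) Let Q be a connected set of nodes whose words lie in U, with k edges leaving Q. Then at most 10(|Q|/S + 2k) nodes of Q remain unmarked.*

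### 3.3 Recovering a Projective Tree from Unreliable Windows

An *anchor* is a pair of distinct word positions. Its window consists of the words within S cyclic positions of either one, so |U| ≤ 6S. A *matching* is a set of disjoint anchors that do not cross as chords of the circle. All anchors use the same batches. Let Φ be the largest size of a matching whose anchors all have faulty runs.

**Lemma 3.** *There are constants C₁, h₀ such that, for h ≥ h₀ and batches of size ⌈C₁h⁵S^α⌉, we have EΦ ≤ ℓ/S⁶.*

The lemma protects any bounded number of matchings, however they are chosen. We choose them greedily.

> **Algorithm 1**
>
> 1. Run the local learner on the window of every anchor, and set P = ∅.
> 2. Repeat S³ times. Call an anchor *active* if it certifies a span outside P. Find a largest matching of active anchors, and add every span they certify to P.
> 3. Let G be a largest noncrossing subset of P, with shared endpoints allowed. It divides the polygon of gaps into faces.
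> 4. Find a smallest set of gaps containing a corner of every non-triangular face. Triangulate each such face by a fan from one of its chosen corners. Return the resulting tree û.

Steps 2 and 3 are cubic chart computations (Nussinov et al., 1978). Step 4 is a dynamic program over the tree of faces, whose state records which ends of a separating span are chosen. The total time is ℓ³S^(O(1)).

### 3.4 Theoretical Guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let 0 < ε ≤ ½. For every ℓ and every projective u, Algorithm 1 with a suitable S = Θ(1/ε) uses*

$$N=O\big(\varepsilon^{-\alpha}\log^7(1/\varepsilon)\big)$$

*examples and returns a tree with Eρ(û, u) ≤ εℓ.*

If u has pile-up at most κ, then û misses at most κρ(û, u) brackets. Since ℓ ≤ 4(ℓ − 3), applying the theorem with ε/(4κ) gives the following.

**Corollary 1.** *If u has pile-up at most κ, then O((κ/ε)^α log⁷(κ/ε)) examples give E F₁ ≥ 1 − ε.*

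## 4 Lower Bounds

In a *binary symmetric model*, all variables are uniform signs, and an edge of length d has correlation e^(−d). With one-hot encodings and lengths in [g/2, g], these models satisfy Assumptions 1 and 2 with m = 2.

**Theorem 2.** *Fix g > 0. There are c, C > 0 with the following property. Let ε ≤ 1/100. Suppose that some algorithm, given N examples, attains E F₁ ≥ 1 − ε on every binary symmetric model with ℓ words, edge lengths in [g/2, g] and pile-up at most κ.*

*(a) If α > 0, κ ≥ C log(1/ε) and ℓ ≥ κ/ε, then*

$$N\ge c\left(\frac{\kappa/\varepsilon}{\log(\kappa/\varepsilon)}\right)^{\alpha}.$$

*(b) For every g, if ℓ ≥ κ ≥ C, then N ≥ c log κ.*

Part (a) matches Corollary 1 up to logarithms. Part (b) shows that some dependence on κ remains even when α = 0.

If the pile-up is unrestricted, taking κ = ⌊ℓ/100⌋ shows that an F₁ of 99% needs ℓ^(α−o(1)) examples. Theorem 1 with ε = 1/(10ℓ) recovers the entire tree, with probability 0.9, at the same exponent. Large pile-up thus makes approximate parsing essentially as costly as exact parsing.

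Finally, the standard counting argument (Erdős et al., 1999) shows that word order is needed.

**Proposition 1.** *Suppose the positions are relabeled by an unknown uniform permutation, common to all examples. There are binary symmetric models of bounded pile-up on which every algorithm with N ≤ (log₂ ℓ)/5 misses at least ℓ/4 splits of the tree, with probability tending to one.*

## 5 Conclusion

The sample complexity of bracket F₁ for projective latent trees is governed by pile-up and edge length, with exponent α, and not by sentence length. Our results concern independent examples of one tag sequence and do not cover the kernel smoothing of Parikh et al. The constants are large, we make no empirical claim, and the optimal logarithmic factors remain open.

## Supplementary Material

### A. Preliminaries

**Discrete models.** Condition (c) is immediate with ν_v uniform. For (b), reveal the nodes from the root downward. The martingale increment of X at v is φ_v(v) − E[φ_v(v) | parent], for a fixed function φ_v. If φ_v has range r_v, the conditional variance of this increment is at least βr_v²/2. Hence Σr_v² ≤ 2Var(X)/β, and the Azuma–Hoeffding inequality gives K = O(β^(−1/2)).

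**Proof of Lemma 1.** Whiten the state z of v. Of any two branches at v, at least one lies below v. Assumption 1 therefore gives E[XX′] = E[Xzᵀ]E[zX′] for X ∈ Y and X′ ∈ Y′.

Take orthonormal bases y, y′, and put C = E[yzᵀ] and C′ = E[y′zᵀ]. Then E[yy′ᵀ] = CC′ᵀ. Its top m singular values have product det(CᵀC)^(1/2) det(C′ᵀC′)^(1/2), which proves (i).

For (ii), write (CᵀC)⁻¹Cᵀy = z + ξ, and define ξ′ likewise. The vectors z, ξ, ξ′ are pairwise orthogonal in L², and R(Y) = det(I + Eξξᵀ) − 1. For s > 0 put J = (Eξξᵀ + sI)⁻¹, and define J′ likewise. The vector

$$z+(J+J')^{-1}(J\xi+J'\xi')$$

has coordinates in Y + Y′, and its noise has second moment at most (J + J′)⁻¹. Enlarging a space cannot increase d, so

$$R(Y+Y')\le\psi(J+J'),\qquad\text{where }\psi(J)=\det(I+J^{-1})-1.$$

The function log(1 + ψ(J)) = ∫₀¹ tr(J + xI)⁻¹ dx is convex, so ψ is quasi-convex. Expanding the determinant shows that ψ(J/b) ≤ bψ(J) for 0 < b ≤ 1. Take b = ψ(J′)/(ψ(J) + ψ(J′)), and view J + J′ as a convex combination of J/b and J′/(1 − b). This gives

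$$\psi(J+J')\le\frac{\psi(J)\psi(J')}{\psi(J)+\psi(J')}\le\gamma^2\psi(J)+(1-\gamma)^2\psi(J').$$

Let s → 0. ∎

**Proof of (1).** Accuracy changes the correlation of any two variables by at most 2η/(1 − η) ≤ 4η. By the minimax formula for singular values, the same holds for each canonical correlation. The product of the top m then changes by at most 4mη. Finally, the logarithm is e^D-Lipschitz on [e^(−D), 1]. ∎

### B. Proof of Lemma 2

**Soundness.** We show by induction that each latent record describes an actual node, that its probes and witnesses lie in the stated branches, that its witnesses are within distance 12g, and that its arm estimates are correct to within 2τ.

*Measure.* For records of distinct nodes v, v′, at least two probes of each avoid the branch containing the other. (For a word, all three qualify.) For such probes, Lemma 1 gives

$$d(Y_i,Y'_j)=d(Y_i,v)+d(v,v')+d(v',Y'_j).$$

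For two records of one latent node, this identity holds for two entries in every row. In either case, at least two rows have at least two such entries. If two of three numbers lie in an interval, so does their median. By (1) and the choice of D,

$$|\min(\tilde d(v,v'),25g)-\min(d(v,v'),25g)|\le5\tau .$$

Duplicates are therefore identified correctly. Distinct nodes within 10g are close, and close nodes are within 12g.

The quantity d(x, v) + d(v, y) − d(x, y) is zero if v lies on the path from x to y, and at least 2f otherwise. Every test we use has x and y within 12g of v, so its error is at most 15τ < f. All these tests, and hence all branch assignments, are correct.

*Export.* The export E toward branch k satisfies d̂(E, Y_k) = d̂(Yᵢ + Yⱼ, Y_k). Also d(Yᵢ + Yⱼ, Y_k) ≤ 2A + 4τ < D − 2τ. By (1) and Lemma 1(i),

$$d(E,v)\le d(Y_i+Y_j,v)+2\tau\le A+4\tau. \tag{2}$$

For any latent y in branch k, the space E is a probe for the branch at y containing v, with arm d(E, v) + d(v, y).

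*Update.* The probes compared lie in distinct branches, at distance at most 2A + 8τ + 12g ≤ D. Each new arm estimate therefore has error at most 3τ/2. A created node lies on the paths between its witnesses, so they are within 12g of it. This completes the induction.

Every marked latent node is a branching point of the subtree spanned by U, so the run does not stop early. A chain never backtracks, so it follows a path of u. Conversely, a path of marked nodes is a chain. Parts (i) and (ii) follow.

**Progress.** Call a branch *n-small* if it lies in Q and has at most n words. Call a node of Q an *n-obstacle* if it meets an edge leaving Q, or if it is latent and has no n-small branch.

*Claim.* For j = −1, …, h, after (j + 1)(h + 2) rounds, every node of Q with no 2ʲ-obstacle within two edges is marked.

For j = −1 such a node must be a word. Assume the claim for n = 2ʲ, and let v be latent with no 2n-obstacle within two edges.

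We choose a node x in each branch at v. Walk two steps into the branch, to v₁ and then v₂. If a word is met, let x be that word. Otherwise v₂ has a 2n-small branch. If this branch contains v, replace it by the branch at v₁ containing neither v nor v₂, which is a subset of it. We obtain a 2n-small branch B that avoids v and starts within three edges of it.

Orient B away from v. None of its nodes is an n-obstacle, because each latent node in it has a child branch with at most n words. From the top of B descend two steps, stopping early at a word, and call the result x. By the induction hypothesis, x and all its descendants are marked. Moreover, x is within five edges of v.

For y at or below x, let V_r(y) = exp(2d(E, y)), where E is the upward export of y in the r-th further round. For a word, V_r = 1. If y has children y₁, y₂, each refresh retains a probe whose arm is at most 4τ above that of the child's export. Lemma 1(ii) and (2) give, for all weights γ₁, γ₂ ≥ 0 summing to one,

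$$V_{r+1}(y)\le e^{4\tau}+\Gamma\sum_{i=1}^2\gamma_i^2V_r(y_i),\qquad\Gamma=e^{2g+12\tau}. \tag{3}$$

There are at most 2ʰ words below x, and hence at most 2ʰ nodes at any depth. A uniform random descent from x thus reaches a word within h + 1 steps with probability at least ½. Conditional on this event, let φ(y) be the probability of visiting y. At depth i we have φ(y) ≤ 2^(1−i) and Σφ(y) ≤ 1. Apply (3) with γᵢ = φ(yᵢ)/φ(y), multiply by φ(y)², and iterate:

$$V_{h+2}(x)\le e^{4\tau}\sum_y\Gamma^{\operatorname{depth}(y)}\varphi(y)^2\le2e^{4\tau}\sum_{i=0}^{h+1}(\Gamma/2)^i\le3(h+2)\lambda^{h+1}.$$

The three nodes x lie in distinct branches at v and are pairwise within 10g. Their exports have arms at v of at most A − g. So v is marked by the end of further round h + 2, which proves the claim.

**Counting obstacles.** At most k nodes of Q meet a leaving edge. Delete the other S-obstacles, each of which has degree three in Q. If there are k′ ≥ 1 of them, then at least k′ + 2 of the remaining components are adjacent to only one deleted node. Each such component either meets a leaving edge or is a whole branch with more than S words. Thus k′ ≤ |Q|/S + k. At most ten nodes lie within two edges of any node, and (iii) follows. ∎

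### C. Proof of Lemma 3

**One run.** We use the standard covariance bound for sub-Gaussian vectors (Vershynin, 2012, Theorem 5.39 and Remark 5.40). On a fixed space of dimension at most 3p satisfying Assumption 2(b), a batch of size O(η⁻² log(2/δ)) is accurate with probability at least 1 − δ.

Here η⁻² = O(h⁴S^α). Each of the O(h²) batches is used on S^(O(1)) spaces, all determined by earlier batches. For any constant c′, a large enough C₁ therefore makes each run faulty with probability at most q = S^(−c′). The total number of examples is N = O(h⁷S^α), which is at most S^(α+1) once h ≥ h₀.

**Localization.** By Assumption 2(c), we can generate each example from independent coins and seeds at the nodes. With probability β, node v *resets* and is drawn from ν_v. Otherwise it is drawn from the residual kernel given its parent. The root always resets.

Put r = ⌈(α + 9)β⁻¹ ln S⌉. Call position i *good* if, in every example, every word within S positions of i has a reset at itself or at one of its r nearest ancestors. Then

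$$P(i\text{ is not good})\le(2S+1)Ne^{-\beta r}\le3S^{-7}.$$

Let Zᵢ consist of those words and ancestors. Let F_ij be the event that i and j are good and the run of {i, j} is faulty. It has probability at most q and is determined by the coins and seeds in Zᵢ ∪ Zⱼ.

At most 4ʳ nodes lie within 2r edges of a word. Hence Zᵢ meets Z_{i′} for at most Δ = (2S + 1)²4ʳ positions i′. By greedy selection, every matching contains at least a 1/(2Δ) fraction of anchors whose sets Zᵢ ∪ Zⱼ are pairwise disjoint. Call such a matching *separated*. Its events F_ij are independent.

**Union bound.** Let Φ′ be the largest size of a separated matching on which every F_ij occurs. The number of noncrossing matchings of size t is

$$\binom{\ell}{2t}\frac{(2t)!}{t!\,(t+1)!}\le(e\ell/t)^{2t}.$$

With x = eℓ√q, we get P(Φ′ ≥ t) ≤ min(1, (x/t)^(2t)) ≤ min(1, (x/t)²). Therefore

$$E\Phi'\le\int_0^\infty\min(1,x^2/t^2)\,dt=2x.$$

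A position that is not good belongs to at most one anchor of a matching, so

$$E\Phi\le3\ell S^{-7}+4e\Delta\ell\sqrt q.$$

We have Δ ≤ Sᶜ for a constant c that does not depend on C₁. Choose c′ = 2c + 14, then C₁, and then h₀ ≥ 4. This gives EΦ ≤ 14ℓS⁻⁷ ≤ ℓS⁻⁶. ∎

### D. Proof of Theorem 1

**A partition of the true tree.** Root u. Repeatedly select a lowest node whose remaining subtree has more than S nodes, and delete that subtree. At most 2ℓ/S nodes are selected. Closing this set under lowest common ancestors at most doubles its size.

The *pieces* are the selected nodes and the components of the rest of u. Each such component has at most S nodes and, by closure, at most two leaving edges. At most 12ℓ/S edges join different pieces.

By projectivity, the words of a piece form at most two arcs. If it has at least two words, choose two of them that together meet all its arcs. The window of this anchor contains every word of the piece. These anchors form a noncrossing matching, because their ends are joined by disjoint paths of a projective tree.

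**The greedy selection.** In each repetition of Step 2, every chosen anchor that is not faulty certifies a true bracket not yet in P. A bracket {a, b} is certified by at most 2S + 1 anchors of a matching, since the window must contain w_a. If M_t is the t-th matching, then

$$\sum_{t=1}^{S^3}(|M_t|-\Phi)\le(2S+1)\ell .$$

The active set only shrinks. At the end, every matching of active anchors therefore has size at most Φ + 3ℓ/S². A run certifies at most 18S² spans, so also |P ∖ B(u)| ≤ 18S⁵Φ.

**Missing brackets.** Let X₀ contain every gap whose path does one of the following:

- It uses an edge between pieces. There are at most 24ℓ/S such gaps.
- It lies in a piece whose anchor is faulty or still active. There are at most S(2Φ + 3ℓ/S²) such gaps.
- It lies in any other piece and contains a node left unmarked by that piece's run. By Lemma 2(iii), there are O(ℓ/S) such gaps.

If a bracket avoids X₀, its two gap paths share an edge and so lie in the same piece. That piece's anchor certifies it by Lemma 2(ii). The anchor is inactive, so the bracket belongs to P.

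The set P ∩ B(u) is noncrossing, and G is at least as large. Hence G omits at most |G ∖ B(u)| ≤ 18S⁵Φ of its members. Add to X₀ one end of each omitted bracket and one end of each span in G ∖ B(u). The resulting set X meets every span in G △ B(u), and |X| = O(ℓ/S + S⁵Φ).

**Completion.** Suppose a non-triangular face of G has no corner in X. Its sides are then polygon sides or brackets of u, so some bracket of u is a diagonal of the face. That bracket avoids X and therefore lies in G, a contradiction.

Step 4 thus chooses at most |X| gaps, and every added span meets one of them. It follows that ρ(û, u) ≤ 2|X|. Lemma 3 gives Eρ = O(ℓ/S). Take S to be the least power of two above C₂/ε, for a large constant C₂. ∎

### E. Proofs for Section 4

**Gadgets.** Put θ = e^(−g). A *gadget* is a right-branching spine over a list of subtrees, followed in the sentence by one more subtree W, the *modifier*. The list consists of a first block, then k single words, then a last block. All edges have length g. We join W to the midpoint of a spine edge, either in the first block (*high*) or in the last (*low*).

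Let a gadget have M ≤ ℓ − 2 words. Hang ⌊(ℓ − 2)/M⌋ gadgets and the remaining words alternately on the two sides of a path. Each gap path then uses O(1) edges of this path and runs along at most one spine. If the list has s items, and all its subtrees and W have height at most t, the pile-up is at most s + 2t + O(1).

Let a₁ < … < a_k be the gaps just before the k middle words, and let b < b′ be the gaps on either side of W. High attachment makes every {aᵢ, b} a bracket, and low attachment makes every {aᵢ, b′} a bracket. The spans {aᵢ, b} and {aⱼ, b′} cross when i < j, so a tree contains at most k + 1 of these 2k spans. The numbers that any output misses in the two cases therefore sum to at least k − 1.

Following Assouad's method, choose high or low uniformly and independently in each gadget. Fix the attachments in all gadgets but one. Let P₀ be the law of the data when that gadget's modifier is detached and generated independently.

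Suppose the high and low laws each have χ²-divergence at most ¼ from P₀. Each is then within total variation ¼ of P₀, so they are within ½ of each other. Every gadget contributes at least (k − 1)/4 expected misses, and

$$1-E F_1\ge\frac{k-1}{8M}. \tag{4}$$

**Proof of Theorem 2(a).** Let W be a complete binary tree of height t ≥ 2, and let each block consist of 2t copies of it. Attach W to the spine edge between the two halves of the chosen block, at its midpoint x.

Relative to P₀, one example has likelihood ratio 1 + θμ_Wμ_x. Here μ_W is the posterior mean of the root of W given its words, and μ_x is the posterior mean of x given all other words. Under P₀ these are independent and centered.

We bound them as in Evans et al. (2000). The second moment of a posterior mean is multiplied by e^(−2d) across an edge of length d. It is subadditive at a node, because conditionally independent symmetric observations with posterior means ±y and ±y′ combine to give second moment

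$$\frac{y^2+y'^2-2y^2y'^2}{1-y^2y'^2}\le y^2+y'^2.$$

Thus Eμ_W² ≤ (2θ²)ᵗ. With W detached, the 2ᵗ nodes that are t steps from x separate it from all words, and each is at distance (t − ½)g. Revealing them can only increase the second moment, so Eμ_x² ≤ θ⁻¹(2θ²)ᵗ.

The divergence for one example is therefore at most (2θ²)^(2t) = 2^(−αt). For N ≤ 2^(αt)/5 examples it is at most e^(1/5) − 1 < ¼, and (4) applies.

Take k = ⌊κ/2⌋ and the largest t for which M = k + (4t + 1)2ᵗ ≤ κ/(50ε). Then 2ᵗ = Ω((κ/ε)/log(κ/ε)). For C large, we have t ≥ 2, the pile-up is at most k + 6t + O(1) ≤ κ, and the right side of (4) exceeds ε. Hence N > 2^(αt)/5. ∎

**Proof of Theorem 2(b).** Let W be one word, and let each block consist of k + 2 single words. Choose the attachment uniformly among the midpoints x₁, …, x_k of k consecutive spine edges in the chosen block.

Revealing the signs σ at these midpoints can only increase the divergence from P₀. The likelihood ratio is then the average over i of the product, over examples, of 1 + θσ_Wσ_{xᵢ}. Using (1 + y)^N − 1 ≤ 2^N y on [0, 1],

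$$\chi^2\le\frac1{k^2}\sum_{i,j}\Big[(1+\theta^{2+|i-j|})^N-1\Big]\le\frac{2^{N+1}}{k(1-\theta)}.$$

Take k = ⌊κ/4⌋, so that M = 3k + 5. For large κ, the pile-up is at most κ, we have M ≤ ℓ − 2, and the right side of (4) exceeds 1/100. Hence 2^N > (1 − θ)k/8. ∎

**Proof of Proposition 1.** For even ℓ, hang ℓ/2 two-word constituents alternately on the two sides of a path. The pile-up is bounded. After relabeling, these constituents form a uniformly random pairing of the positions.

Fix the algorithm's internal randomness. For each of the 2^(Nℓ) possible data sets, its output has at most ℓ/2 two-word splits, and their pairs are disjoint. The probability that at least ℓ/4 of these fixed pairs belong to a uniform pairing is at most 2^(ℓ/2)(ℓ/2)^(−ℓ/4). Summing over data sets, the probability of recovering at least ℓ/4 of the constituents is at most

$$2^{N\ell+\ell/2}(\ell/2)^{-\ell/4},$$

which tends to zero for N ≤ (log₂ ℓ)/5. ∎
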